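# Sharp Radii for Nodewise Moment Ambiguity Sets in Multistage Distributionally Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Time-consistent models on a scenario tree place a Delage–Ye moment ambiguity set at every node. We determine how large the radii of these sets must be for the model to be at least as conservative as one Delage–Ye set, with covariance radius $\gamma_2$, imposed on the whole path. The comparison covers all $T$-stage linear programs with complete recourse and affine right-hand side uncertainty. Both models use the same moment estimates, and their values are maximized over all finite trees. For scalar noise, the covariance radii $\beta_1,\dots,\beta_T$ suffice if and only if $\sum_t\gamma_2/\beta_t\le1$, provided the mean radius is not reduced. A common radius must therefore be inflated by exactly the factor $T$. The lower bound holds in every dimension and, for bounded mean radii, extends to node-dependent covariance radii through their expected values. For vector noise the least inflation factor lies between $T$ and $3T/2$. It is asymptotic to $T$ in each fixed dimension, whereas its supremum over all dimensions is asymptotic to $\kappa T$ for a constant $\kappa\in[4/3,3/2]$.

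**Keywords** multistage stochastic programming · distributionally robust · moment constraints · scenario tree model · convex order

**Mathematics Subject Classification** 90C15 · 90C47 · 60E15

## 1 Introduction

Multistage stochastic programming deals with decisions taken in sequence while a random process unfolds. With an initial stage and $T\ge2$ random stages, its linear form is

$$
\min_x\ \mathbb E\Big[\sum_{t=0}^Tc_t^\top x_t\Big]\quad\text{s.t.}\quad A_0x_0=b_0,\quad B_tx_{t-1}+A_tx_t=b_t(\xi_{[t]}),\quad x_t\ge0, \tag{1}
$$

where $\xi_t\in\mathbb R^m$, $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, and $x_t$ is a function of $\xi_{[t]}$. See [1] for background.

When the law of $\xi$ is only partly known, the expectation is replaced by its supremum over an ambiguity set. A standard choice is the set of Delage and Ye [2]. It limits the error in the mean by a radius $\gamma_1$ and the second moment matrix by a radius $\gamma_2$. Imposed on the whole path, this set has a clear statistical meaning. However, it couples the branches of a scenario tree, so the model is in general not time consistent in the sense of [3].

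Yu, Sun and Wang [4] restored time consistency by imposing the Delage–Ye constraints on the conditional law at each node, and they solved the resulting model by nested Benders decomposition. Their Proposition 1 shows that sufficiently large radii make the nodewise sets contain every distribution on the tree. Their conclusion recommends radii that vary with the node and grow with the stage. This leaves a quantitative question: how far can the nodewise radii be lowered before the model loses the protection of the pathwise set?

Two lines of research bear on this question.

The first compares static and nested formulations; see [5] for the foundations. The closest work is that of Iancu, Petrik and Subramanian [6]. On a fixed tree and for arbitrary costs, they identify the least time-consistent upper bound of a coherent risk measure, and they study multiplicative approximation factors for comonotonic risk measures. Xin and Goldberg [7] show that the two formulations can differ in inventory models with moment constraints. Their static set consists of product measures. Gao, Arora and Huang [8] prove that, under stagewise independence, a nested distance ball is equivalent to one-period Wasserstein balls. The price of correlations of [9] compares arbitrary and independent couplings of fixed marginals. None of these results determines the radii of nodewise moment sets.

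The second line concerns the convex order, which Strassen [10] characterized by martingale couplings. Bounds of this type have long been used for multistage programs [13]. Van Handel [11] recently showed that a subgaussian vector is dominated by a constant multiple of a Gaussian vector. Our question calls for a comparison under second moments only. The dominating process must have bounded conditional variances, and the coupling must be causal [12] so that policies can be transferred.

This paper makes two contributions. They concern the parameters of the model in [4], not the speed of its algorithm. Call a choice of mean radii $\alpha_t$ and covariance radii $\beta_t$ *safe* if the nodewise value is at least the pathwise value for every instance of (1) with complete recourse and affine $b_t$. Both values are maximized over finite trees. Put

$$
H=\sum_{t=1}^T\frac{\gamma_2}{\beta_t}. \tag{2}
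$$

First, we construct instances on which the nodewise value is smaller than the pathwise value by a factor arbitrarily close to $H$, whatever tree is used (Theorem 4). In particular, copying $\gamma_2$ to every node can underestimate the worst-case cost by a factor approaching $T$.

Second, we show that the bound is attained. For scalar noise, the radii are safe exactly when $H\le1$ and $\alpha_t\ge\gamma_1$ for all $t$ (Theorem 11). For vector noise we characterize the radii that are safe in all dimensions (Proposition 13). The least safe inflation of a common radius is $(1+o(1))T$ in fixed dimension, but is larger by a constant factor in high dimension (Theorem 16).

Section 2 formulates the problem and proves the lower bound. Sections 3 and 4 treat scalar and vector noise. Section 5 gives two inventory examples, one of which shows that the tree cannot be held fixed. Section 6 concludes.

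## 2 Problem Formulation and the Lower Bound

All laws in this paper have finite support. A *tree* is a finite set $S\subset(\mathbb R^m)^T$ of paths, and its nodes are their initial segments. A *policy* on $S$ is a nonanticipative solution of the constraints in (1) along every path of $S$. An *instance* is a choice of data for (1) satisfying the next assumption.

**Assumption 1** *The data $c_t,A_t,B_t$ are deterministic, and $b_t$ is affine in $\xi_{[t]}$. The constraints of stage $0$ are feasible, and those of stage $t\ge1$ are feasible for every $x_{t-1}\ge0$ and every $\xi_{[t]}$. The deterministic problem with $\xi=0$ has a finite value $v_0$.*

Let $v(P)$ be the optimal value of (1) under the law $P$. It is finite, since a recession direction with negative expected cost would have negative cost along some path, contradicting $v_0>-\infty$.

If $f$ is a maximum of finitely many affine functions of $\xi$, then minimizing $z$ subject to $z\ge f(\xi)$ at the last stage gives an instance with $v(P)=\mathbb E_Pf$. We call it the instance with cost $f$.

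We normalize the estimated mean and covariance matrix of $\xi$ to $0$ and $I$. Fix $\gamma_2>0$ and $0\le\gamma_1\le\gamma_2$; a larger $\gamma_1$ would be redundant. The pathwise set is

$$
\mathcal D=\big\{P:\ \|\mathbb E\xi\|^2\le\gamma_1,\ \ \mathbb E[\xi\xi^\top]\preceq\gamma_2I_{mT}\big\}. \tag{3}
$$

For radii $\alpha_t\ge0$ and $\beta_t>0$, the nodewise set is

$$
\mathcal N=\big\{P:\ \|\mathbb E[\xi_t|\xi_{[t-1]}]\|^2\le\alpha_t,\ \ \mathbb E[\xi_t\xi_t^\top|\xi_{[t-1]}]\preceq\beta_tI_m\ \text{ for all }t\big\}. \tag{4}
$$

Multiplying each constraint in (4) by the probability of its node, after taking a square root in the first one, shows that $\mathcal N$ is convex. For $\mathcal M\in\{\mathcal D,\mathcal N\}$, define

$$
V(\mathcal M,S)=\inf_{x\text{ policy on }S}\ \sup_{P\in\mathcal M,\ P(S)=1}\mathbb E_P\Big[\sum_tc_t^\top x_t\Big],\qquad V(\mathcal M)=\sup_SV(\mathcal M,S).
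$$

When the ambiguity set at every node is nonempty, $V(\mathcal N,S)$ is the value of the nested model of [4]. It increases with $S$, and every tree is contained in one that satisfies the Slater condition of [4]. Thus $V(\mathcal N)$ is the largest value that this model can take on any tree.

**Definition 2** *The radii $(\alpha_t,\beta_t)_{t\le T}$ are safe in dimension $m$ if $V(\mathcal D)\le V(\mathcal N)$ for every instance with $\xi_t\in\mathbb R^m$.*

**Remarks.**

(1) The normalization loses no generality. Given estimates $\mu$ and $\Sigma=LL^\top\succ0$, with $L$ block lower triangular, pass to $L^{-1}(\xi-\mu)$. Then (4) is the model of [4] in which each node uses the best linear predictor of the next stage and its error covariance.

(2) Only the right-hand sides are random here, whereas [4] also allows random $B_t$. Our lower bounds remain valid for that larger class, but no radii are safe for it when $T\ge3$. Indeed, the equations $x_t=\xi_tx_{t-1}$ generate the cost $\xi_1\xi_2\xi_3$, whose expectation on $\mathcal N$ is at most $\sqrt{\beta_1\beta_2\beta_3}$. Take independent random signs $s_1,s_2$, and let $\xi=K(s_1,s_2,s_1s_2)$ with probability $\gamma_2/K^2$ and $\xi=0$ otherwise. This law is in $\mathcal D$ and has expected cost $\gamma_2K$, which is unbounded in $K$.

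**Lemma 3** *For $\mathcal M\in\{\mathcal D,\mathcal N\}$, we have $V(\mathcal M)=\sup_{P\in\mathcal M}v(P)$.*

*Proof* On a fixed tree $S$, the admissible laws form a compact convex set, the policies form a convex set, and the objective is bilinear. The minimax theorem [14] allows us to exchange the infimum and the supremum. By Assumption 1, a policy on the support of $P$ extends to $S$, so the inner infimum equals $v(P)$. Now take the supremum over $S$. □

The lower bound uses only unconditional second moments. This is what makes it apply to node-dependent radii.

**Theorem 4** *Let $m\ge1$, $a\ge0$ and $\epsilon>0$. There exist a convex piecewise linear function $f\ge0$ with $f(0)=0$, and a law $P\in\mathcal D$ with $\mathbb E_Pf\ge\gamma_2$, such that*

$$
\mathbb Ef(Y)\le(1+\epsilon)\frac{\gamma_2}{H}
$$

*for every process $Y$ satisfying*

$$
\|\mathbb E[Y_t|Y_{[t-1]}]\|\le a,\qquad\mathbb E[Y_tY_t^\top]\preceq\beta_tI\qquad(t=1,\dots,T). \tag{5}
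$$

*Proof* We use only the first coordinate of each stage, so we may take $m=1$. Put $\lambda_t=\gamma_2/(H\beta_t)$. Then $\sum_t\lambda_t=1$ and $\lambda_t\beta_t=\gamma_2/H$.

List the sign vectors in $\{\pm1\}^T$ as $s^1,\dots,s^N$, where $N=2^T$. For a large number $R>\max\{3,a\}$, set $K_k=R^{2k}$ and

$$
f(\xi)=\sum_{k=1}^N4K_k\Big(\Big|\sum_t\lambda_ts^k_t\xi_t\Big|-K_k\Big)_+ .
$$

Let $P$ give mass $\gamma_2/(8NK_k^2)$ to each of the points $\pm2K_ks^k$, and the remaining mass to $0$. Its mean is zero and its second moment matrix is $\gamma_2N^{-1}\sum_ks^k(s^k)^\top=\gamma_2I$. At $\pm2K_ks^k$, the $k$th term of $f$ equals $4K_k^2$. Hence $\mathbb E_Pf\ge\gamma_2$.

Now let $Y$ satisfy (5). Fix $k$, write $K=K_k$, and denote conditional expectation given $Y_{[t-1]}$ by $\mathbb E_{t-1}$. Split $Y_t=Y_t^-+Y_t^0+Y_t^+$ according to whether $|Y_t|$ lies in $[0,K/R]$, $(K/R,KR]$ or $(KR,\infty)$. Let $d_t=Y_t^0-\mathbb E_{t-1}Y_t^0$. Then

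$$
Y_t-d_t=\mathbb E_{t-1}Y_t+(Y_t^--\mathbb E_{t-1}Y_t^-)+(Y_t^+-\mathbb E_{t-1}Y_t^+).
$$

Since $a\le K/R$, it follows that $|Y_t-d_t|\le3K/R+L_t$, where $L_t=|Y_t^+|+\mathbb E_{t-1}|Y_t^+|$. Moreover, $\mathbb EL_t\le2\beta_t/(KR)$.

Put $M=\sum_t\lambda_ts_t^kd_t$. We use the bound $(z-c)_+\le z^2/(4c)$ for $c>0$, which goes back to Scarf [15]. The $k$th term of $f(Y)$ is at most

$$
4K\big(|M|-K(1-3/R)\big)_++4K\sum_t\lambda_tL_t\ \le\ \frac{M^2}{1-3/R}+4K\sum_t\lambda_tL_t .
$$

The $d_t$ are martingale differences, so

$$
\mathbb EM^2\le\sum_t\lambda_t^2\,\mathbb E\big[Y_t^2;\ R^{2k-1}<|Y_t|\le R^{2k+1}\big].
$$

These ranges are disjoint for different $k$. Summing over $k$ and using $\sum_t\lambda_t^2\beta_t=\gamma_2/H$, we obtain

$$
\mathbb Ef(Y)\le\frac{\gamma_2}{H}\Big(\frac1{1-3/R}+\frac{8NT}R\Big).
$$

It remains to take $R$ large. □

**Corollary 5** *If the radii are safe in some dimension, then $\alpha_t\ge\gamma_1$ for all $t$ and $H\le1$.*

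*Proof* Take the first coordinate of $\xi_t$ as the cost. Then $V(\mathcal D)=\sqrt{\gamma_1}$ and $V(\mathcal N)\le\sqrt{\alpha_t}$, which gives the first claim. The second follows from Theorem 4 with $a=\max_t\sqrt{\alpha_t}$. □

**Remark.** Suppose that the radii depend on the node and that the mean radii are at most $a^2$. Suppose also that, under every admissible law, the expected covariance radius used at stage $t$ is at most $\beta_t$. Then (5) holds, and $H\le1$ is again necessary. Large covariance radii at unlikely nodes therefore cannot circumvent the bound.

## 3 Attainment of the Lower Bound for Scalar Noise

To prove safety, we replace each law in $\mathcal D$ by a law in $\mathcal N$ that is at least as costly in every instance. The tool is the causal version [12] of a martingale coupling [10].

**Definition 6** *Let $X$ be a process, and let $Z$ be adapted to $X$, that is, $Z_t$ is a function of $X_{[t]}$. A process $Y$ is a dilation of $Z$ over $X$ if $\mathbb E[Y|X]=Z$ and, for each $t$, the conditional law of $Y_{[t]}$ given $X$ depends only on $X_{[t]}$. When $Z=X$, we call $Y$ a dilation of $X$.*

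Dilations can be composed. Suppose $Y$ is a dilation of $Z$ over $X$, and $Y'$ is a dilation of $Y$ drawn conditionally independently of $X$ given $Y$. By the tower property, $Y'$ is a dilation of $Z$ over $X$.

**Lemma 7** *If $Y$ is a dilation of $X$, then $v(\operatorname{law}X)\le v(\operatorname{law}Y)$ for every instance.*

*Proof* Given a policy $y$ for $Y$, set $x_t=\mathbb E[y_t(Y_{[t]})|X]$. This is nonnegative and depends only on $X_{[t]}$. Since $b_t$ is affine,

$$
B_tx_{t-1}+A_tx_t=\mathbb E[b_t(Y_{[t]})|X]=b_t(X_{[t]}).
$$

Thus $x$ is a policy for $X$ with the same expected cost. □

The difficulty is to bound the conditional variance at every node, and not merely on average. The next lemma spreads variance evenly over the nodes. It is a fractional orientation argument in the spirit of Hakimi [16]. For a vector $g$ in a Euclidean space, write $\operatorname{Var}g=\mathbb E|g-\mathbb Eg|^2$.

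**Lemma 8** *Let $(J,g)$ be a finitely valued random pair, with $g$ in a Euclidean space, and let $(\tilde J,\tilde g)$ be an independent copy. Put $D(i,j)=\mathbb E[|g-\tilde g|^2;\,J=i,\tilde J=j]$. There are numbers $\theta(i,j)\ge0$ with $\theta(i,j)+\theta(j,i)=1$ such that*

$$
\sum_i\theta(i,j)D(i,j)=\Pr(J=j)\operatorname{Var}g\qquad\text{for all }j. \tag{6}
$$

*Proof* The matrix $D$ is symmetric, so both sides of (6) sum over $j$ to $\operatorname{Var}g$. It therefore suffices to obtain "$\le$" for all $j$. By the minimax theorem, it is enough to find, for each vector of weights $s_j\ge0$, a $\theta$ satisfying the weighted sum of these inequalities.

Take $\theta(i,j)=1$, $1/2$ or $0$ according to whether $s_j<s_i$, $s_j=s_i$ or $s_j>s_i$. Let $E_r$ be the event $\{s_J>r\}$. Then

$$
\sum_{i,j}s_j\theta(i,j)D(i,j)=\frac12\sum_{i,j}\min\{s_i,s_j\}D(i,j)=\int_0^\infty\Pr(E_r)^2\operatorname{Var}(g|E_r)\,dr .
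$$

We have $\Pr(E_r)\operatorname{Var}(g|E_r)\le\mathbb E[|g-\mathbb Eg|^2;E_r]\le\operatorname{Var}g$. Hence the integral is at most $\operatorname{Var}g\sum_js_j\Pr(J=j)$. □

We now construct a signal that reveals a fixed fraction of every function of $X$ and leaves a constant residual variance. Decomposing a law through such signals is familiar from localization schemes [17]. Properties (ii) and (iii) below are the additional features needed here.

**Lemma 9** *Let $X=(X_1,X')$ be a centered process with support $\Omega$, where $X'=(X_2,\dots,X_T)$. Let $|\cdot|$ be any Euclidean norm on the space of $X'$, and let $0<w<1$. There is a random element $U$ of $\Omega$, coupled with $X$, with the following properties.*

(i) *For every function $\varphi$ on $\Omega$,*
$$\mathbb E\big[\mathbb E[\varphi(X)|U]\,\big|\,X\big]=w\varphi(X)+(1-w)\mathbb E\varphi(X).$$

(ii) *For each $t$, the law of $U_{[t]}$ given $X$ depends only on $X_{[t]}$, and the law of $X_{[t]}$ given $U$ depends only on $U_{[t]}$.*

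(iii) $\mathbb E\big[\,|X'-\mathbb E[X'|U]|^2\,\big|\,U_1\big]=(1-w)\,\mathbb E|X'|^2.$

*Proof* Let $n$ be large and put $\delta=n^{-1}\ln(1/w)$. We define a Markov chain $X=U^0,U^1,\dots,U^n$ on $\Omega$. All error terms below are uniform in $k\le n$ and in the state.

Suppose $U^k$ has been defined. Let $\pi_k$ be its law, and put $g_k(u)=\mathbb E[X'|U^k=u]$. Apply Lemma 8 to the pair $(U_1^k,g_k(U^k))$ to obtain $\theta_k$. The chain moves from $u$ to $v\ne u$ with probability $\delta\theta_k(u_1,v_1)\pi_k(v)$, and otherwise stays at $u$. Then

$$
\pi_{k+1}(v)=\pi_k(v)\big(1+\delta r_k(v_1)\big),\qquad r_k(j)=\sum_u\pi_k(u)\big(\theta_k(u_1,j)-\theta_k(j,u_1)\big)\in[-1,1]. \tag{7}
$$

The forward and backward conditional expectation operators of this step are

$$
\begin{aligned}
\mathsf P_k\varphi(u)&=\varphi(u)+\delta\sum_v\theta_k(u_1,v_1)\pi_k(v)\big(\varphi(v)-\varphi(u)\big),\\
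\mathsf R_k\varphi(v)&=\varphi(v)+\frac{\delta}{1+\delta r_k(v_1)}\sum_u\theta_k(u_1,v_1)\pi_k(u)\big(\varphi(u)-\varphi(v)\big).
\end{aligned} \tag{8}
$$

For every $t\ge1$, both operators preserve the class of functions of the first $t$ stages. Hence (ii) holds for $U^n$.

Since $\theta_k(i,j)+\theta_k(j,i)=1$, (8) gives

$$
\mathsf P_k\mathsf R_k\varphi=(1-\delta)\varphi+\delta\sum_v\pi_k(v)\varphi(v)+O(\delta^2\|\varphi\|_\infty).
$$

Let $\mathsf A_k=\mathsf P_0\cdots\mathsf P_{k-1}\mathsf R_{k-1}\cdots\mathsf R_0$, so that $\mathsf A_k\varphi(X)=\mathbb E[\mathbb E[\varphi(X)|U^k]|X]$. Each factor is a contraction in the maximum norm. Therefore $\mathsf A_{k+1}\varphi=(1-\delta)\mathsf A_k\varphi+\delta\,\mathbb E\varphi(X)+O(\delta^2\|\varphi\|_\infty)$, and

$$
\mathsf A_k\varphi=(1-\delta)^k\varphi+\big(1-(1-\delta)^k\big)\mathbb E\varphi(X)+O(\delta\|\varphi\|_\infty). \tag{9}
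$$

Applying (9) to the coordinates of $X'$ yields

$$
\sigma_k^2:=\operatorname{Var}g_k(U^k)=\mathbb E\langle X',\mathsf A_kX'\rangle=(1-\delta)^k\,\mathbb E|X'|^2+O(\delta).
$$

Next, put $h_k(j)=\mathbb E[|X'-g_k(U^k)|^2\,|\,U_1^k=j]$, and write

$$
X'-g_{k+1}(U^{k+1})=\big(X'-g_k(U^k)\big)+\big(g_k(U^k)-g_{k+1}(U^{k+1})\big).
$$

By the Markov property, the two terms are orthogonal conditionally on $U^{k+1}$.

Given $U_1^k$, the variable $U_1^{k+1}$ is independent of $(X,U^k)$. So the first term contributes $\mathbb E[h_k(U_1^k)|U_1^{k+1}=j]$ to $h_{k+1}(j)$.

For the second term, note that $g_{k+1}=\mathsf R_kg_k=g_k+O(\delta)$. By (8), its conditional second moment given $U^{k+1}=v$ is

$$
\delta\sum_u\theta_k(u_1,v_1)\pi_k(u)|g_k(u)-g_k(v)|^2+O(\delta^2).
$$

By (7), $\pi_{k+1}$ and $\pi_k$ have the same conditional law given the first stage. Averaging over $v_1=j$ and using (6), we see that this term contributes $\delta\sigma_k^2+O(\delta^2)$. Thus

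$$
h_{k+1}(j)=\mathbb E[h_k(U_1^k)|U_1^{k+1}=j]+\delta\sigma_k^2+O(\delta^2).
$$

Since $h_0=0$, it follows that

$$
h_n(j)=\big(1-(1-\delta)^n\big)\mathbb E|X'|^2+O(\delta)\qquad\text{for all }j. \tag{10}
$$

Finally, let $n\to\infty$ along a subsequence on which the law of $(X,U^n)$ converges. We have $(1-\delta)^n\to w$, and $\pi_n\ge(1-\delta)^n\pi_0$ by (7). Hence all the conditional expectations converge. Property (ii) passes to the limit, while (9) and (10) become (i) and (iii). □

**Proposition 10** *Let $X$ be a centered process in any dimension, with $\sum_t\mathbb E\|X_t\|^2/\beta_t\le1$. Then $X$ has a dilation $Y$ such that*

$$
\mathbb E[Y_t|Y_{[t-1]}]=0,\qquad\mathbb E\big[\|Y_t\|^2\,\big|\,Y_{[t-1]}\big]\le\beta_t\qquad\text{for all }t.
$$

*Proof* We use induction on the number of stages. For one stage, take $Y=X$. In general, put $w=\mathbb E\|X_1\|^2/\beta_1$ and $|x'|^2=\sum_{t\ge2}\|x_t\|^2/\beta_t$, so that $\mathbb E|X'|^2\le1-w$.

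If $w=1$, then $X'=0$ and we take $Y=X$. If $w=0$, then $X_1=0$ and the induction hypothesis applies to $X'$. Otherwise, take $U$ from Lemma 9 and define

$$
Z_1=\frac{\mathbb E[X_1|U]}{w},\qquad Z'=\frac{X'-\mathbb E[X'|U]}{1-w}.
$$

By (i), $\mathbb E[Z|X]=X$. By (ii), $Z_{[t]}$ is a function of $(X_{[t]},U_{[t]})$, and $Z$ is a dilation of $X$. Again by (i), $\mathbb EZ_1=0$ and

$$
\mathbb E\|Z_1\|^2=w^{-1}\mathbb E\langle X_1,Z_1\rangle=w^{-1}\mathbb E\|X_1\|^2=\beta_1 .
$$

Since $Z_1$ is a function of $U_1$, we have $\mathbb E[Z'|Z_1]=0$. By (iii),

$$
\mathbb E\big[|Z'|^2\,\big|\,Z_1\big]=\frac{\mathbb E|X'|^2}{1-w}\le1 .
$$

For each value of $Z_1$, the induction hypothesis therefore gives a dilation $Y'$ of the conditional law of $Z'$. The process $Y=(Z_1,Y')$ is a dilation of $Z$, hence of $X$, and has the required moments. □

We can now characterize the safe radii.

**Theorem 11** *The radii are safe in dimension one if and only if*

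$$
\alpha_t\ge\gamma_1\ \text{ for all }t\qquad\text{and}\qquad\sum_{t=1}^T\frac{\gamma_2}{\beta_t}\le1 .
$$

*Proof* Necessity is Corollary 5. Conversely, let $\xi$ have a law in $\mathcal D$ with mean $\mu$, and put $X=\xi-\mu$. The condition $H\le1$ and $T\ge2$ imply $\beta_t>\gamma_2\ge\mu_t^2$. Thus

$$
\frac{\mathbb EX_t^2}{\beta_t-\mu_t^2}\le\frac{\gamma_2-\mu_t^2}{\beta_t-\mu_t^2}\le\frac{\gamma_2}{\beta_t}.
$$

Apply Proposition 10 with the bounds $\beta_t-\mu_t^2$. Then $\mu+Y$ is a dilation of $\xi$. Its conditional means are $\mu_t$, with $\mu_t^2\le\gamma_1\le\alpha_t$, and its conditional second moments are at most $\beta_t$. So its law is in $\mathcal N$, and Lemmas 3 and 7 complete the proof. □

When the radii are too small, $H$ is exactly the worst-case factor by which the cost of ambiguity is underestimated.

**Corollary 12** *Let $m=1$, $\alpha_t\ge\gamma_1$ for all $t$, and $H\ge1$. Then every instance satisfies*

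$$
V(\mathcal D)-v_0\le H\big(V(\mathcal N)-v_0\big),
$$

*and no smaller constant is valid for all instances.*

*Proof* For $P\in\mathcal D$, let $P'=H^{-1}P+(1-H^{-1})\delta_0$, where $\delta_0$ is the point mass at $0$. This law belongs to the pathwise set with radii $(\gamma_1/H,\gamma_2/H)$. Hence $v(P')\le V(\mathcal N)$ by Theorem 11.

On a fixed tree, $v$ is an infimum of linear functions of the law, so it is concave. Therefore $v(P')-v_0\ge(v(P)-v_0)/H$, which proves the inequality. Sharpness follows from Theorem 4, where $v_0=0$. □

**Remark.** For scalar noise, a sequence $(\beta_t)_{t\ge1}$ with $\alpha_t\ge\gamma_1$ is safe for every horizon exactly when $\sum_{t\ge1}\gamma_2/\beta_t\le1$. Linear growth is therefore never enough, while $\beta_t=t(t+1)\gamma_2$ suffices. This quantifies the recommendation in [4] to increase the radii with the stage.

## 4 The Case of Vector Noise

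Proposition 10 controls traces, whereas (4) consists of matrix inequalities. We show that this difference changes the answer in high dimension.

For $\lambda\in\mathbb R^T_+$, define

$$
\Phi(\lambda)=\sup\Big\{\mathbb E\max_t\Lambda_t:\ \Lambda_t\ge0,\ \ \mathbb E[\Lambda_t^2|\Lambda_{[t-1]}]\le\lambda_t^2\ \text{ for all }t\Big\},
$$

where $\Lambda$ ranges over finitely valued scalar processes. The function $\Phi$ is nondecreasing and positively homogeneous.

**Proposition 13** *Put $\rho_t=\sqrt{\beta_t/\gamma_2}$. The radii are safe in every dimension if and only if $\alpha_t\ge\gamma_1$ for all $t$ and*

$$
\Phi(\rho_1\lambda_1,\dots,\rho_T\lambda_T)\ge\sum_t\lambda_t\qquad\text{for all }\lambda\in\mathbb R_+^T. \tag{11}
$$

*Proof* We first prove necessity. The condition on $\alpha_t$ is in Corollary 5. Consider the cost

$$
f(\xi)=m^{-1/2}\max_{i\le m}\sum_t\lambda_t|\xi_{t,i}| .
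$$

Let $\xi_t=\sqrt{\gamma_2m}\,s_te_I$, where the $s_t$ are independent random signs and $e_I$ is an independent uniformly chosen coordinate vector. This law is in $\mathcal D$, and $f(\xi)=\sqrt{\gamma_2}\sum_t\lambda_t$.

For $Y$ with law in $\mathcal N$, put $Z_{t,i}=\lambda_t|Y_{t,i}|/\sqrt m$ and $\Lambda_t=\max_iZ_{t,i}$. Then

$$
\mathbb E[Z_{t,i}^2|Y_{[t-1]}]\le\lambda_t^2\beta_t/m,\qquad\mathbb E[\Lambda_t^2|Y_{[t-1]}]\le\lambda_t^2\beta_t .
$$

Moreover,

$$
f(Y)\le\max_t\Lambda_t+\sum_{s<t}\max_i\min\{Z_{s,i},Z_{t,i}\}\le\max_t\Lambda_t+\sum_{s<t}\Big(\sum_iZ_{s,i}^2Z_{t,i}^2\Big)^{1/4}.
$$

For $s<t$ we have $\mathbb E\sum_iZ_{s,i}^2Z_{t,i}^2\le\lambda_s^2\beta_s\lambda_t^2\beta_t/m$. Jensen's inequality gives

$$
V(\mathcal N)\le\sqrt{\gamma_2}\,\Phi(\rho_1\lambda_1,\dots,\rho_T\lambda_T)+O(m^{-1/4}).
$$

Letting $m\to\infty$ proves (11).

For sufficiency, consider pairs $(\Lambda,\tau)$ such that $\Lambda_t\ge0$, $\mathbb E[\Lambda_t^2|\Lambda_{[t-1]}]\le\rho_t^2$, and $\tau\in\{0,\dots,T\}$ is an arbitrary random index. Let $C\subset\mathbb R^T$ be the set of vectors $c$ with $c_t\le\mathbb E[\Lambda_t;\tau=t]$ for all $t$, for some such pair. The constraints are linear in the joint law, so $C$ is convex.

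Choosing $\tau$ to maximize $\lambda_t\Lambda_t$ shows that $\sup_{c\in C}\lambda^\top c\ge\Phi(\rho_1\lambda_1,\dots,\rho_T\lambda_T)$ for $\lambda\ge0$. As $C$ is downward closed, (11) and the separation theorem imply $(1-\epsilon)(1,\dots,1)\in C$ for every $\epsilon\in(0,1)$. By resetting $\tau$ to $0$ with suitable probabilities, we may assume that $\mathbb E[\Lambda_t;\tau=t]=1-\epsilon$ for all $t$.

Let $\xi=\mu+X$ have a law $P\in\mathcal D$, with $X$ centered. Take $X$, the pair $(\Lambda,\tau)$, and copies $\tilde X_t$ of the individual $X_t$ to be mutually independent. Define

$$
W_t=\begin{cases}X_t&\text{if }\tau=t,\\ \tilde X_t&\text{otherwise,}\end{cases}\qquad Y_t=\Lambda_tW_t .
$$

At most one stage of $X$ is used. Hence the $W_t$ are mutually independent and independent of $(\Lambda,\tau)$. It follows that

$$
\mathbb E[Y_t|Y_{[t-1]}]=0,\qquad\mathbb E[Y_tY_t^\top|Y_{[t-1]}]\preceq\rho_t^2\,\mathbb E[X_tX_t^\top].
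$$

Taking a coordinate vector for $\lambda$ in (11) gives $\rho_t\ge1$. Thus $\mu_t\mu_t^\top+\rho_t^2\mathbb E[X_tX_t^\top]\preceq\beta_tI$, and the law of $\mu+Y$ is in $\mathcal N$.

Also, $\mathbb E[Y|X]=(1-\epsilon)X$, and $Y_{[t]}$ is a function of $X_{[t]}$ and independent randomness. So $\mu+Y$ is a dilation of $\mu+(1-\epsilon)X$, and the value of (1) for the latter process is at most $V(\mathcal N)$. This is the finite value of a linear program whose right-hand side is affine in $\epsilon$, so it is continuous in $\epsilon$. Letting $\epsilon\to0$ gives $v(P)\le V(\mathcal N)$. □

We next estimate $\Phi$. The upper estimate follows the Bellman function method for martingale inequalities; see, e.g., [18].

**Lemma 14** *Let $\phi_*$ be the infimum of $\Phi(\lambda)/\|\lambda\|$ over all nonzero nonnegative vectors of any length, and let $\mathbf 1_T=(1,\dots,1)\in\mathbb R^T$. Then*

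$$
\lim_{T\to\infty}\frac{\Phi(\mathbf 1_T)}{\sqrt T}=\phi_*\qquad\text{and}\qquad\frac23\le\phi_*^2\le\frac34 .
$$

*Proof* To prove the limit, fix a unit vector $\lambda$. We may assume that its entries are positive, since zero entries can be dropped. Divide the $T$ stages into consecutive blocks, with block $j$ of length at most $\lceil T\lambda_j^2\rceil$. For a process admissible for $\Phi(\mathbf 1_T)$, the maximum over block $j$ has conditional second moment at most $\lceil T\lambda_j^2\rceil$. Hence $\Phi(\mathbf 1_T)\le(1+o(1))\sqrt T\,\Phi(\lambda)$. Since $\Phi(\mathbf 1_T)\ge\phi_*\sqrt T$ by definition, the limit follows.

For the lower estimate, we first show by induction on the length of $\lambda$ that, for all $a\ge0$,

$$
\sup_\Lambda\mathbb E\max\{a,\Lambda_1,\dots,\Lambda_T\}\ge\sqrt{a^2+\|\lambda\|^2/2}. \tag{12}
$$

The empty case is trivial. Put $u^2=a^2+\frac12\sum_{t\ge2}\lambda_t^2$. If $\lambda_1\ge2u$, choose $\Lambda_1=\lambda_1\ge\sqrt{u^2+\lambda_1^2/2}$. Otherwise, let $\Lambda_1=2u$ with probability $\lambda_1^2/(4u^2)$, and $\Lambda_1=0$ with the remaining probability. By induction, the resulting value is at least $u+\lambda_1^2/(4u)\ge\sqrt{u^2+\lambda_1^2/2}$. This proves (12).

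A second induction gives $\Phi(\lambda)\ge\sqrt{2/3}\,\|\lambda\|$. Normalize $\|\lambda\|=1$ and write $\lambda_1^2=1-z^2$ with $0\le z\le1$. Let $\Lambda_1=1$ with probability $1-z^2$, and $\Lambda_1=0$ otherwise. By (12) and the induction hypothesis,

$$
\Phi(\lambda)\ge(1-z^2)\sqrt{1+z^2/2}+\sqrt{2/3}\,z^3 .
$$

The right-hand side is at least $\sqrt{2/3}$, because

$$
(1+z)^2\Big(\frac32+\frac34z^2\Big)-(1+z+z^2)^2=\frac12+z-\frac34z^2-\frac12z^3-\frac14z^4\ge0\quad\text{on }[0,1].
$$

For the upper estimate, define for $\sigma>0$ and $a\ge0$

$$
F(\sigma,a)=\begin{cases}\sigma+a^2/(3\sigma)&\text{if }a\le\sigma,\\ a+\sigma^2/(3a)&\text{if }a\ge\sigma.\end{cases}
$$

We have $F(\sigma,a)\ge a$. As a function of $\sigma$, $F$ is increasing, convex and continuously differentiable. We claim that

$$
F(\sigma,\max\{a,y\})\le F(\sigma,a)+\frac{3y^2}{8\sigma}\,\partial_\sigma F(\sigma,a)\qquad(y\ge0). \tag{13}
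$$

By homogeneity take $\sigma=1$, and assume $y\ge a$, since the other case is trivial.

If $a\ge1$, then $F(1,y)-F(1,a)\le y-a\le y^2/(4a)$, which is (13).

If $a\le1$, the right-hand side of (13) equals $1+a^2/3+y^2(3-a^2)/8$. For $y\le1$, this is at least $1+y^2/3=F(1,y)$. For $y\ge1$, it is affine in $a^2$, so it suffices to check $a=1$ and $a=0$. The first case was treated above. The second follows from $y+1/(3y)\le1+y^2/3$, which is equivalent to $(y-1)^3\ge0$.

If $\Lambda_t\ge0$ has conditional second moment at most $1$, then (13) and convexity bound the conditional expectation of $F(\sigma,\max\{a,\Lambda_t\})$ by $F(\sigma+3/(8\sigma),a)$. Set $\sigma_0=1$ and $\sigma_{n+1}=\sigma_n+3/(8\sigma_n)$. Backward induction gives $\Phi(\mathbf 1_T)\le F(\sigma_T,0)=\sigma_T$. Finally,

$$
\sigma_{n+1}^2=\sigma_n^2+\frac34+\frac9{64\sigma_n^2},
$$

so $\sigma_T^2=3T/4+O(\ln T)$. Hence $\phi_*^2\le3/4$. □

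As in [4], we now use the same radii at all nodes. Let $g(T,m)$ be the infimum of the numbers $g$ for which $\alpha_t=\gamma_1$ and $\beta_t=g\gamma_2$ are safe in dimension $m$.

**Lemma 15** *For each fixed $m$, we have $\limsup_{T\to\infty}g(T,m)/T\le1$.*

*Proof* Let $\xi$ have a law in $\mathcal D$ with mean $\mu$. Put $X=(\xi-\mu)/\sqrt{\gamma_2}$, so that $\mathbb E[XX^\top]\preceq I$.

For a centered process $Z$ adapted to $X$, let $\Gamma(Z)$ be the infimum of the numbers $r>0$ such that $Z$ has a dilation $Y$ over $X$ with

$$
\mathbb E[Y_t|Y_{[t-1]}]=0,\qquad\mathbb E[Y_tY_t^\top|Y_{[t-1]}]\preceq r^2I. \tag{14}
$$

If (14) holds for $Z=X$, then $\mu+\sqrt{\gamma_2}\,Y$ is a dilation of $\xi$ whose law is in $\mathcal N$ for $g=r^2+1$. It therefore suffices to prove $\Gamma(X)\le(1+o(1))\sqrt T$ uniformly in $X$.

We use two properties of $\Gamma$:

$$
\Gamma(Z)^2\le\sum_t\mathbb E\|Z_t\|^2,\qquad\Gamma(Z+Z')\le\Gamma(Z)+\Gamma(Z'). \tag{15}
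$$

The first follows from Proposition 10. For the second, take dilations $Y,Y'$ with constants $r,r'$. Using an independent coin, output $(r+r')Y/r$ with probability $r/(r+r')$, and $(r+r')Y'/r'$ otherwise. This is a dilation of $Z+Z'$ over $X$. It satisfies (14) with constant $r+r'$, because (14) is preserved under mixtures.

Fix $\epsilon\in(0,1/4)$. Since $\sum_t\mathbb E\|X_t\|^2\le mT$, there is an integer $0\le j<\lceil m/\epsilon\rceil$ such that $L=(m/\epsilon)^j$ and $L'=Lm/\epsilon$ satisfy

$$
\sum_t\mathbb E\big[\|X_t\|^2;\ L<\|X_t\|\le L'\big]\le\epsilon T .
$$

Choose a $\sqrt\epsilon$-net of the ball of radius $L$ that lies in the ball and contains $0$. Its size $n_0$ can be bounded in terms of $m$ and $\epsilon$ alone. Write $X_t=G_t+J_t+W_t$, where

- $G_t$ is a net point nearest to $X_t$ if $\|X_t\|\le L$, and $G_t=0$ otherwise;
- $J_t=X_t$ if $\|X_t\|>L'$, and $J_t=0$ otherwise;
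- $W_t$ is the remainder, so that $\sum_t\mathbb E\|W_t\|^2\le2\epsilon T$.

A bar denotes centering. Then $X=\bar G+\bar J+\bar W$, and $\Gamma(\bar W)\le\sqrt{2\epsilon T}$ by (15).

Consider the large part $J$. We have

$$
\mathbb E\|J_t\|\le m/L'=\epsilon/L\le\epsilon,\qquad\Pr(J_t\ne0)\le m/L'^2\le\epsilon .
$$

Let $\zeta$ be an independent Bernoulli variable with mean $\epsilon$, and put $\tilde J_t=J_t-(\zeta/\epsilon)\mathbb EJ_t$. Then $\tilde J_t$ is centered, $\mathbb E[\tilde J_t\tilde J_t^\top]\preceq(1+\epsilon)I$, and $\Pr(\tilde J_t\ne0)\le2\epsilon$.

Let $\tau$ be independent and uniform on $\{1,\dots,T\}$. The process $Y_t=T\,1_{\{\tau=t\}}\tilde J_t$ is a dilation of $\bar J$ over $X$. After a nonzero history, $Y_t=0$. The zero history contains the event $\{\tau=t\}$ and has probability at least $1-2\epsilon$. Hence (14) holds, and

$$
\Gamma(\bar J)^2\le\frac{1+\epsilon}{1-2\epsilon}\,T .
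$$

Consider next the bounded part $G$. Put $p=L^2/(\epsilon T)$, which is at most $1$ for large $T$. Let $\zeta_1,\dots,\zeta_T$ be independent Bernoulli variables with mean $p$, independent of $X$. Let $\mathcal O_t$ be the $\sigma$-algebra generated by $(\zeta_s,\zeta_sG_s)_{s\le t}$, and define

$$
\hat G_t=\mathbb E[\bar G_t|\mathcal O_{t-1}],\qquad Y_t=\frac{\zeta_t}p(\bar G_t-\hat G_t).
$$

This $Y$ is adapted to $(\mathcal O_t)$ and satisfies (14) with $r^2=L^2/p=\epsilon T$. It is a dilation over $X$ of $\bar G-\mathbb E[\hat G|X]$, where $\mathbb E[\hat G|X]$ is centered and adapted to $X$. By (15),

$$
\Gamma(\bar G)\le\sqrt{\epsilon T}+\Delta,\qquad\text{where }\Delta^2=\sum_t\mathbb E\|\hat G_t\|^2 .
$$

To bound $\Delta$, note that $\mathbb E[XX^\top]\preceq I$ implies $\|\mathbb E[X;E]\|^2\le\Pr(E)$ for every event $E$. Conditionally on $\zeta_1,\dots,\zeta_T$, the $\sigma$-algebra $\mathcal O_T$ has at most $n_0^{\sum_t\zeta_t}$ atoms. Therefore

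$$
\mathbb E\big\|\mathbb E[X|\mathcal O_T]\big\|^2\le\mathbb E\,n_0^{\sum_t\zeta_t}\le e^{n_0L^2/\epsilon}\le C_0,
$$

where $C_0$ depends only on $m$ and $\epsilon$. Since $\hat G_t$ is centered and $\|\hat G_t\|\le2L$, we get

$$
\Delta^2=\sum_t\mathbb E\langle\hat G_t,X_t-W_t-J_t\rangle\le\Delta\big(\sqrt{C_0}+\sqrt{2\epsilon T}\big)+2\epsilon T .
$$

Thus $\Delta\le\sqrt{C_0}+2\sqrt{2\epsilon T}$. Adding the three estimates gives

$$
\Gamma(X)\le\Big(\sqrt{\frac{1+\epsilon}{1-2\epsilon}}+6\sqrt\epsilon\Big)\sqrt T+\sqrt{C_0}.
$$

Let $T\to\infty$ and then $\epsilon\to0$. □

The preceding results combine as follows.

**Theorem 16** (i) *If $\alpha_t\ge\gamma_1$ for all $t$ and $H\le2/3$, then the radii are safe in every dimension.*

(ii) *We have $g(T,1)=T$, and $T\le g(T,m)\le3T/2$ for all $m$.*

(iii) *For each fixed $m$, $\lim_{T\to\infty}g(T,m)/T=1$.*

(iv) *The limit $\kappa=\lim_{T\to\infty}\sup_mg(T,m)/T$ exists and equals $\phi_*^{-2}$. In particular, $4/3\le\kappa\le3/2$.*

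*Proof* By Lemma 14 and the Cauchy–Schwarz inequality,

$$
\Phi(\rho_1\lambda_1,\dots,\rho_T\lambda_T)\ge\phi_*\Big(\sum_t\rho_t^2\lambda_t^2\Big)^{1/2}\ge\frac{\phi_*}{\sqrt H}\sum_t\lambda_t .
$$

So (11) holds whenever $H\le\phi_*^2$, which proves (i). Statement (ii) follows from (i), Corollary 5 and Theorem 11. Statement (iii) then follows from Lemma 15.

Finally, the last display and the choice $\lambda=\mathbf 1_T$ in Proposition 13 give

$$
\frac{T^2}{\Phi(\mathbf 1_T)^2}\le\sup_mg(T,m)\le\frac T{\phi_*^2}.
$$

Statement (iv) follows from Lemma 14. □

## 5 Examples on an Inventory Control Problem

In this section $m=1$, and $\xi_t$ is the deviation of demand from its forecast in period $t$. Two examples, both solved analytically, clarify the scope of the results.

The first shows why the tree must be allowed to change. Let $S=\{-K,0,K\}^T$ with $K^2\ge\gamma_2$. A supplier adjusts deliveries to match demand and charges a unit price for the total adjustment in excess of $(T-1)K$. The cost is

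$$
f(\xi)=\Big(\sum_t|\xi_t|-(T-1)K\Big)_+ .
$$

**Proposition 17** *Let $\beta_t=\beta\le K^2$ for all $t$, with arbitrary mean radii. Then $V(\mathcal N,S)\ge V(\mathcal D,S)$ if and only if $\beta\ge\gamma_2^{1/T}K^{2-2/T}$.*

*Proof* On $S$, the cost equals $K$ if all $\xi_t$ are nonzero, and $0$ otherwise.

On $\mathcal D$, this event has probability at most $\Pr(\xi_1\ne0)\le\gamma_2/K^2$. Equality is attained by giving the event this probability, using independent signs on it, and putting the remaining mass at $0$.

On $\mathcal N$, its probability is at most $(\beta/K^2)^T$, with equality for independent symmetric stages. Comparing the two values proves the claim. □

On a prescribed tree, therefore, no radius depending only on $T$ and $\gamma_2$ suffices. As $T\to\infty$, the required radius tends to $K^2$, at which the second moment constraint becomes void on $S$. In this sense the saturation described in Proposition 1 of [4] cannot be avoided on a fixed tree.

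The second example shows that almost linear growth is needed even without the rare large deviations used in Theorem 4. Let $T$ be a power of two, and let $s^1,\dots,s^T\in\{\pm1\}^T$ be the rows of a Hadamard matrix. We view them as seasonal patterns and charge the largest seasonal imbalance,

$$
f(\xi)=\max_k|(s^k)^\top\xi| .
$$

**Proposition 18** *The uniform law on the points $\pm\sqrt{\gamma_2}\,s^k$ belongs to $\mathcal D$ and has expected cost $T\sqrt{\gamma_2}$. If $\alpha_t=\gamma_1<\gamma_2$ and $\beta_t=\beta$, then $V(\mathcal N)\ge T\sqrt{\gamma_2}$ requires*

$$
\beta\ge\frac{(\sqrt{\gamma_2}-\sqrt{\gamma_1})^2\,T}{4\ln(2T)}.
$$

*Proof* The first claim follows from the orthogonality of the rows. For $Y$ with law in $\mathcal N$, put

$$
d_t=Y_t-\mathbb E[Y_t|Y_{[t-1]}],\qquad Q=\sum_t\big(d_t^2+\mathbb E[d_t^2|Y_{[t-1]}]\big).
$$

As in [19], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give

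$$
\mathbb E\exp\big(\pm\theta(s^k)^\top d-\theta^2Q/2\big)\le1\qquad(\theta>0).
$$

Sum over $k$ and the two signs, and apply Jensen's inequality. Since $\mathbb EQ\le2T\beta$, we obtain $\theta\,\mathbb Ef(d)\le\ln(2T)+\theta^2T\beta$. Optimizing over $\theta$ gives

$$
V(\mathcal N)\le T\sqrt{\gamma_1}+2\sqrt{T\beta\ln(2T)},
$$

and the claim follows. □

## 6 Conclusion

We determined how large nodewise Delage–Ye sets must be in order to match the protection of a pathwise set. The setting was multistage linear programs with complete recourse and affine right-hand side uncertainty, with values maximized over finite trees. For scalar noise the answer is the condition $\sum_t\gamma_2/\beta_t\le1$, with no inflation of the mean radius. In every dimension this condition is necessary, and the same condition with $2/3$ in place of $1$ is sufficient.

Several questions remain open. We have not found the exact value of $g(T,m)$ for fixed $m\ge2$ and finite $T$, nor a closed form for $\kappa$. The positive results enlarge the scenario tree, as Proposition 17 shows they must in general, and we give no useful bound on its size. Such a bound would determine the cost of obtaining pathwise protection with the decomposition method of [4].
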